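# Maximum flow under convex delay constraint: a tight logarithmic trade-off for a single source

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a directed network with one source and one destination, we consider the problem of sending as much flow as possible when every path that supports flow must meet an end to end delay bound. All paths may be used, and the delay of a link is a nondecreasing convex function of its load. It was known that, by giving up a fraction $\varepsilon$ of the flow, one can meet the bound within a factor $1/\varepsilon$ in polynomial time.

We first reduce this factor to $2\ln(1/\varepsilon)+3$. We then show that, for every $\eta>0$ and every sufficiently small fixed $\varepsilon$, the factor $(2-\eta)\ln(1/\varepsilon)$ is NP-hard to achieve. We deduce that, for networks without capacities whose delays have elasticity at most $p$, the best polynomial time approximation ratio for the minimum maximum delay is $(2+o(1))\ln p$ as $p\to\infty$, unless P = NP. The upper bound covers polynomials of degree $p$ with nonnegative coefficients, for which the known ratio was $\Theta(p/\ln p)$. We finally prove that, with capacities and no loss of flow, the maximum delay is NP-hard to approximate within $n^{1-\eta}$ on $n$ nodes, even for proportional delays.

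**Keywords:** Maximum flow, on-off delay constraints, maximum latency, convex relaxation, approximation threshold, Label Cover.

## 1 Introduction

A maximum flow can be computed in polynomial time, and so can a flow of nearly minimum average delay when delays are convex in the load. A Quality of Service guarantee, however, concerns every unit of traffic. It imposes a delay bound on each path that supports flow and no bound on the other paths. These on-off constraints make the feasible set non-convex.

Ben-Ameur and Ouorou [3] proved that routing under such constraints is NP-complete. Bonami, Mazauric and Vaxès [4] studied the maximization of the flow for proportional delays and prescribed paths. They gave approximation algorithms whose guarantees depend on the topology, and asked how well the problem can be approximated in general. Convex relaxations with one constraint per path appear in [3, 10] and recently in [2], which also proves strong NP-hardness for queueing delays with three commodities sharing their endpoints.

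We determine how much delay an efficient algorithm must concede for a given amount of flow, for general convex delays and a single source. Unlike [4], we let the algorithm choose among all paths, and we do not treat several sources.

Two types of guarantee were known in this setting. Correa, Schulz and Stier-Moses [6] showed that minimizing the maximum delay of a flow of given value is NP-hard for affine delays. They also showed that the selfish equilibrium approximates it within the price of anarchy. This ratio is $4/3$ for affine delays and $\Theta(p/\ln p)$ for polynomials of degree $p$ with nonnegative coefficients. It is $n-1$ for general continuous delays [18]. Liu, Deng, Zeng and Chen [13] obtained the ratio $1/\varepsilon$ by giving up a fraction $\varepsilon$ of the flow. The strongest inapproximability result that we know of is APX-hardness (see [6] and the discussion in [14]). We improve the ratios $1/\varepsilon$ and $\Theta(p/\ln p)$ exponentially and give lower bounds with the same leading constant.

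Section 1.1 gives the model, Section 1.2 an example and Section 1.3 the known tools that we need. Our results are listed in Section 1.4.

### 1.1 Problem formulation and model

Let $G=(V,E)$ be a directed graph with $n$ nodes, a source $s$ and a destination $t$. Parallel arcs are allowed. Each arc $e$ has a capacity $c_e$, possibly infinite, and a nonnegative, nondecreasing, convex delay function $\tau_e$. We assume that $\tau_e$ can be evaluated in polynomial time at rational points. It may be infinite for large loads, as queueing delays are.

A *flow* $x$ assigns an amount $x_P\ge0$ to each simple $s$–$t$ path $P$, so that each *load* $f_e=\sum_{P\ni e}x_P$ is at most $c_e$. Its value and its maximum delay are
$$|x|=\sum_P x_P,\qquad D(x)=\max_{P:\,x_P>0}\ \sum_{e\in P}\tau_e(f_e).$$

The *Maximum Flow under Delay Constraint* problem is to maximize $|x|$ subject to $D(x)\le\lambda$. The *Minimum Delay* problem is to minimize $D(x)$ subject to $|x|=F$. To treat both at once, we call a pair $(F,\lambda)$ *achievable* if some flow has $|x|=F$ and $D(x)\le\lambda$.

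Several destinations with bounded demands reduce to this model by adding a common sink, the value being then the total flow delivered.

### 1.2 Example

Let $0<\theta<1$ and $J\ge1$, and set $W_i=(1-\theta)^{i-1}$ and $\varphi=(1-\theta)^J$. The *ladder* has nodes $s=s_0,s_1,\dots,s_J$ and $t_J,\dots,t_1,t_0=t$. Its arcs are:

- for $i=1,\dots,J$, two *stages* $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$, of capacity $W_i$;
- for $i=1,\dots,J$, two *side arcs* $(s_i,t)$ and $(s,t_i)$, of capacity $\theta W_i$ and delay zero;
- a *middle arc* $(s_J,t_J)$, of capacity $\varphi$ and delay zero.

Saturating all arcs gives a flow of value $F=2-\varphi$. Each stage, and also the middle arc, forms a cut of capacity $F$ together with some side arcs. This gives the following property.

**(L)** A flow of value at least $(1-\varepsilon)F$ leaves at most $2\varepsilon$ of unused capacity on each stage and on the middle arc. Every path through the middle arc crosses all $2J$ stages.

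Suppose that each stage could give delay $1$ to a fraction $\theta$ of its flow and delay $0$ to the rest. Then $(F,1)$ would be achievable, by letting the delayed part be the one that uses the adjacent side arc. Suppose instead that each stage gives delay $\theta$ to all of its flow. The average delay is the same, but $\varphi$ units now have delay $2J\theta$, which is close to $2\ln(1/\varphi)$ for small $\theta$.

Section 2 shows that this is essentially the worst effect of averaging. Section 4 builds stages for which the two behaviors are NP-hard to distinguish.

### 1.3 Preliminaries

We write $[r]=\{1,\dots,r\}$ and $z^+=\max(z,0)$. We use four known results.

A *Label Cover* instance consists of a bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling gives each $u\in U$ a label in $\Sigma$ and each $v\in U'$ a label in $\Sigma'$. It satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

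**Fact 1** ([1, 16]; see [7] for the regular version). *For every $\gamma'>0$ there are $\Sigma,\Sigma',k,k'$ such that the following problem is NP-hard. Given an instance in which the nodes of $U'$ have degree $k$ and those of $U$ have degree $k'$, decide whether some labeling satisfies all edges (a yes-instance) or no labeling satisfies more than a fraction $\gamma'$ of them (a no-instance).*

**Fact 2** (Margulis and Gabber–Galil expanders [11], with Healy's bound [9]). *For every square number $N$ one can construct, in time polynomial in $N$, an 8-regular multigraph on a set $Q$ of $N$ vertices with the following property. Let $Q_1,\dots,Q_r\subseteq Q$ have size at most $\alpha N$, and let $(y_1,\dots,y_r)$ be a uniformly random walk. The probability that $y_i\in Q_i$ for more than $2\alpha r$ indices $i$ is at most $2\exp(-\alpha^2r/40)$.*

**Fact 3** ([8]). *Given a directed graph and four distinct nodes $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are arc-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$.*

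**Fact 4** (A. A. Markov; see [5]). *If a polynomial $\tau$ of degree $p$ takes values in $[0,M]$ on $[0,z]$, then $|\tau'|\le p^2M/z$ on $[0,z]$.*

### 1.4 Contributions

- In Section 2, we introduce a convex relaxation with three variables per arc and no path variables. Each of its solutions can be routed so that the delay has an exponential tail. For an achievable pair $(F,\lambda)$, this gives a flow of value at least $(1-\varepsilon)F$ and maximum delay at most $(2\ln(1/\varepsilon)+3)\lambda$ (Theorem 1).

- In Section 3, we deduce a $(2+o(1))\ln p$-approximation algorithm for the Minimum Delay problem when there are no capacities and the delays have elasticity at most $p$ (Theorem 2).

- In Section 4, we show that both ratios are asymptotically optimal unless P = NP, including the constant 2, even on acyclic networks (Theorems 3 and 4). The second lower bound uses convex polynomials that have some negative coefficients.

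- In Section 5, we show that the Minimum Delay problem is NP-hard to approximate within $n^{1-\eta}$, both for proportional delays with capacities and for convex delays without capacities (Theorem 5). In the second case this nearly matches the bound $n-1$ of [18].

## 2 Approximation algorithm using convex programming

Let $\hat G$ be the graph with two copies $v^0,v^1$ of each node $v$. Each arc $e=(u,v)$ gives three arcs $(u^0,v^0)$, $(u^0,v^1)$ and $(u^1,v^1)$, whose flows are denoted by $a_e$, $m_e$ and $b_e$. We call $(u^0,v^1)$ a *crossing arc*. Consider the convex program

$$CP(\lambda)\quad\begin{cases}\text{Max} & \text{value of the } s^0\text{–}t^1\text{ flow }(a,m,b)\\ & f_e=a_e+m_e+b_e\le c_e & e\in E\\ & f_e\,\tau_e(f_e)\le\lambda\,m_e & e\in E.\end{cases}$$

Each unit of flow uses exactly one crossing arc, and we think of it as spending its whole delay budget $\lambda$ there. The last constraint says that the budget spent on an arc covers the total delay incurred on it.

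Lemma 1, applied with $d_e=\tau_e(f_e)/\lambda$, shows that $CP(\lambda)$ is a relaxation. Lemma 2 is an approximate converse. For lengths $d_e\ge0$ we write $d(P)=\sum_{e\in P}d_e$.

**Lemma 1** *Let $x$ be a flow with loads $f_e$ such that $d(P)\le1$ whenever $x_P>0$. There is an $s^0$–$t^1$ flow of value $|x|$ with $a_e+m_e+b_e=f_e$ and $m_e\ge d_ef_e$ for all $e$.*

**Proof.** Split each $x_P$ into one part for each arc $e\in P$, of size at least $d_ex_P$. Route this part along $P$ in $\hat G$, crossing at $e$. □

**Lemma 2** *Let $(a,m,b)$ be an $s^0$–$t^1$ flow of value $F>0$. Let $f_e=a_e+m_e+b_e$, and suppose that $f_e\le c_e$ and $m_e\ge d_ef_e$ for all $e$. There is a flow $x$ in $G$, of value $F$ and with loads at most $f_e$, such that for all $\sigma\ge0$,*
$$\sum_{P:\,d(P)>\sigma}x_P\le 2\exp(-\sigma/2)\,F.$$

**Proof.** No cycle of $\hat G$ contains a crossing arc. Canceling cycles therefore preserves the hypotheses, and we may assume that the flow is acyclic.

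Take a random walk from $s^0$ that leaves each node by an arc chosen with probability proportional to its flow. The walk ends at $t^1$, and it uses each arc with probability equal to the flow on that arc divided by $F$. The probability of a given path is the product of the flows on its arcs, divided by $F$ and by the flows through its inner nodes. Hence the analogous backward walk from $t^1$ gives the same distribution on paths.

Give length $d_e$ to the three copies of $e$. Cut the crossing arc of the walk at a uniformly random point. Let $X$ and $Y$ be the lengths of the walk before and after this point.

We claim that $\Pr[X>r]\le\exp(-r)$ for all $r\ge0$, even if the walk starts at an arbitrary node $v^0$ that carries flow. We use induction in reverse topological order. Condition on the arc $e$ of $G$ underlying the first step. This step is a crossing with probability
$$\pi=\frac{m_e}{a_e+m_e}\ge d_e.$$
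If $r\ge d_e$, then $X>r$ requires that the step is not a crossing. By induction, the probability is at most $(1-d_e)\exp(d_e-r)\le\exp(-r)$. If $r<d_e$, then the probability is $1-\pi r/d_e\le1-r\le\exp(-r)$. This proves the claim.

Since $m_e\ge d_e(m_e+b_e)$, the same argument for the backward walk gives $\Pr[Y>r]\le\exp(-r)$. Thus $\Pr[X+Y>\sigma]\le2\exp(-\sigma/2)$. Project the walk to $G$, erase its loops, and let $x_P$ be $F$ times the probability of obtaining $P$. □

The walk recombines pieces of different paths. This is where we use that there is a single commodity.

**Theorem 1** *There is a deterministic algorithm that, given a network and rationals $F,\lambda>0$ and $\varepsilon\in(0,1)$, either correctly reports that $(F,\lambda)$ is not achievable or returns a flow $x$ with*
$$|x|\ge(1-\varepsilon)F\qquad\text{and}\qquad D(x)\le(2\ln(1/\varepsilon)+3)\,\lambda.$$
*Its running time is polynomial in the input size and in $1/\varepsilon$.*

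**Proof.** We first replace $CP(\lambda)$ by a linear program. Let $\Delta=\varepsilon F/(2|E|)$ and delete the arcs with $\tau_e(0)>\lambda$. The *grid points* of $e$ are the multiples $z$ of $\Delta$ with $0\le z\le\min(c_e,F)$ and $\tau_e(z)\le\lambda$. Let $h_e$ be the piecewise linear interpolation of $z\tau_e(z)$ at these points. It is convex and lies above $z\tau_e(z)$.

We look for an $s^0$–$t^1$ flow of value at least $(1-\varepsilon/2)F$ in which each $f_e$ is at most the largest grid point of $e$ and $h_e(f_e)\le\lambda m_e$. This is a linear program of polynomial size.

Suppose that some flow achieves $(F,\lambda)$. Round its loads down to grid points $z_e$. For each arc in turn, remove at most $\Delta$ units of path flow through it, so that the final loads satisfy $f_e\le z_e$. The remaining value is at least $(1-\varepsilon/2)F$. Lemma 1 with $d_e=\tau_e(z_e)/\lambda$ gives
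$$\lambda m_e\ge\tau_e(z_e)f_e\ge h_e(f_e),$$
where the last inequality holds because $h_e$ is convex and $h_e(0)=0$. So if the linear program is infeasible, then $(F,\lambda)$ is not achievable.

Otherwise, take a solution, and now set $d_e=\tau_e(f_e)/\lambda$ and $\sigma=2\ln(4/\varepsilon)$. By Lemma 2, there is a flow of value at least $(1-\varepsilon/2)^2F\ge(1-\varepsilon)F$, with loads at most $f_e$, that only uses paths with $d(P)\le\sigma$.

The lengths are now fixed, so we can use the usual time expansion (see for instance [12]). Give $e$ the integer length $\lfloor10nd_e\rfloor$, and choose an integer $K$ with $10n\sigma\le K\le10n\sigma+2$. Consider a maximum flow with capacities $f_e$ on walks of integer length at most $K$. It is given by a linear program on the node set $V\times\{0,\dots,K\}$, and its value is at least $(1-\varepsilon)F$.

Decompose this flow into walks and erase their loops. Each resulting path satisfies
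$$d(P)\le\frac{K+n-1}{10n}\le\sigma+0.15\le2\ln(1/\varepsilon)+3.$$
Since the loads are at most $f_e$, its delay is at most $\lambda\,d(P)$. □

## 3 Logarithmic approximation algorithm when the elasticity is bounded

When there are no capacities and the delays do not grow too fast, the lost flow can be restored by scaling.

**Definition 1** *A finite delay function $\tau$ has elasticity at most $p$ if $\tau(\kappa z)\le\kappa^p\tau(z)$ for all $\kappa\ge1$ and $z\ge0$.*

A polynomial of degree $p$ with nonnegative coefficients has elasticity at most $p$. Any nonnegative nondecreasing polynomial of degree $p$ has elasticity at most $p^2$, since Fact 4 gives $z\tau'(z)\le p^2\tau(z)$.

**Theorem 2** *Let $p\ge3$ be an integer. On networks without capacities whose delays have elasticity at most $p$, the Minimum Delay problem can be approximated within $2\ln p+2\ln\ln p+O(1)$, in time polynomial in the input size and in $p$.*

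**Proof.** Let $\lambda^*$ be the optimum and let $\lambda_0=\min_P\sum_{e\in P}\tau_e(F)$. Routing everything on one path gives $\lambda^*\le\lambda_0$, and is optimal if $\lambda_0=0$. Every flow of value $F$ uses a path whose arcs all have load at least $F/|E|$, so $\lambda^*\ge\lambda_0/|E|^p$.

Apply Theorem 1 with $\varepsilon=1/\lceil p\ln p\rceil$ to each value $\lambda=\lambda_0(1+1/p)^{-j}$ in this range. The smallest value for which a flow is returned is at most $(1+1/p)\lambda^*$. Scale that flow to value $F$. Its delays are multiplied by at most $(1-\varepsilon)^{-p}=1+O(1/\ln p)$, which gives the stated ratio. □

**Corollary 1** *Without capacities, the Minimum Delay problem can be approximated in polynomial time within $(2+o(1))\ln p$ for polynomials of degree $p$ with nonnegative coefficients. The ratio is $(4+o(1))\ln p$ for all nonnegative nondecreasing convex polynomials of degree $p$.*

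The improvement over [6] is asymptotic. For small degrees, the guarantee of the equilibrium remains better.

## 4 Hardness results for acyclic networks

In this section we show that Theorems 1 and 2 are asymptotically tight.

**Theorem 3** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0)$. Given an acyclic network with capacities and convex piecewise linear delays, and a pair $(F,\lambda)$, it is NP-hard to distinguish between two cases:*

- *$(F,\lambda)$ is achievable;*
- *every flow $x$ with $|x|\ge(1-\varepsilon)F$ has $D(x)>(2-\eta)\ln(1/\varepsilon)\,\lambda$.*

It suffices to obtain the factor $2-O(\eta)$ with an absolute implied constant. Fix a rational $\eta\in(0,1/2)$, and set
$$q=\lceil2/\eta\rceil,\qquad\theta=(1+\eta)/q\le\eta.$$
From now on, constants depend only on $\eta$, including those hidden in $O(\cdot)$.

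We build the stages of the ladder from a Label Cover instance. Label Cover only controls all but a constant fraction of its constraints, while we must control all but about $\varepsilon$ units of flow. Lemma 3 bridges this gap. It is a version, with a separate set for each index, of the samplers of Reingold, Vadhan and Wigderson [17]. Like theirs, it combines an expander with a small random-like object.

**Lemma 3** *There is a constant $\gamma>0$ such that the following holds for every sufficiently large fixed power of two $B$. Given a set $I$, large enough in terms of $B$, one can construct in polynomial time a set $T$ with $B|I|\le|T|\le2B|I|$ and maps $g_1,\dots,g_w:T\to I$ with $w=O(\ln^2B)$, such that:*

*(a) each $g_j$ takes each value at most $4B$ times;*

*(b) for all $S_1,\dots,S_w\subseteq I$ of size at most $\gamma|I|$, only $O(|I|)$ elements $y\in T$ satisfy $g_j(y)\in S_j$ for more than $\eta w$ indices $j$.*

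**Proof.** Let $\alpha=\eta/5$, $\gamma=\alpha^2/2$, $r=\lceil40\alpha^{-2}\ln(2B)\rceil$, $M=8^{r-1}$, $m=M/B$ and $w=r^2$.

We first find maps $\beta_1,\dots,\beta_r:[M]\to[m]$ with two properties. First, each map takes each value at most $2B$ times. Second, whenever $A_1,\dots,A_r\subseteq[m]$ have total size at most $\alpha rm$, at most $m/\alpha^2$ elements $z$ are *exceptional*. Here $z$ is exceptional if $\beta_l(z)\in A_l$ for more than $2\alpha r$ indices $l$.

Choose the maps uniformly at random. By Chernoff's bound, the first property fails with probability at most $rm\exp(-B/3)$. This tends to zero because $m$ is polynomial in $B$. For fixed sets $A_l$, the elements are exceptional independently, each with probability at most $\exp(-2\alpha^2r)$ by Hoeffding's inequality. So at least $b=\lceil m/\alpha^2\rceil$ of them are exceptional with probability at most
$$\binom Mb\exp(-2\alpha^2rb)\le\big(3B\exp(-2\alpha^2r)\big)^b\le\exp(-\alpha^2rb)\le\exp(-rm).$$
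There are at most $2^{rm}$ choices of sets. Hence suitable maps exist, and exhaustive search finds them in time depending only on $B$ and $\eta$.

Take the graph of Fact 2 with $|I|\le|Q|m\le2|I|$, and fix a map $Q\times[m]\to I$ that takes each value at most twice. Let $T$ be the set of the $|Q|M$ walks $y$ with $r$ vertices $y_1,\dots,y_r$. For each $i$ and each vertex $a$, exactly $M$ walks have $y_i=a$. Number them, and let $\iota_i(y)\in[M]$ be the number of $y$. For $(i,l)\in[r]^2$, let $g_{i,l}(y)$ be the image in $I$ of $(y_i,\beta_l(\iota_i(y)))$. Property (a) follows.

For (b), let $S'_{i,l}\subseteq Q\times[m]$ be the preimage of $S_{i,l}$. It has size at most $\alpha^2|Q|m$. Call a vertex $a$ *$i$-heavy* if its $r$ sections $\{z:(a,z)\in S'_{i,l}\}$, $l\in[r]$, have total size greater than $\alpha rm$. At most $\alpha|Q|$ vertices are $i$-heavy. By Fact 2, at most $|T|/B=|Q|m$ walks have an $i$-heavy vertex $y_i$ for more than $2\alpha r$ indices $i$.

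Call a walk $y$ *$i$-exceptional* if $y_i$ is not $i$-heavy and $\iota_i(y)$ is exceptional for the sections of $y_i$. For each $i$ there are at most $|Q|m/\alpha^2$ such walks. So at most $|Q|m/\alpha^3$ walks are $i$-exceptional for more than $\alpha r$ indices $i$. Every remaining walk has $g_{i,l}(y)\in S_{i,l}$ for at most $(2\alpha+\alpha+2\alpha)r^2=\eta w$ pairs. □

Take a Label Cover instance from Fact 1 with $\gamma'=\gamma\eta^2/(8q^2)$, and write $\Sigma=[R]$. By taking disjoint copies, we may assume that it is as large as needed.

The next step is the partition idea of Feige [7], which was also used for atomic congestion games in [15]. A *test* is a pair $\omega=(v,h)$ with $v\in U'$ and $h:\Sigma'\to[q]$. Let $\Omega$ be the set of tests. The *variables* of $\omega$ are the $k$ neighbors of $v$. For a variable $u$ and a *color* $\kappa\in[q]$, let
$$A(\omega,u,\kappa)=\{\sigma\in\Sigma:h(\pi_{uv}(\sigma))=\kappa\}.$$
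A *fractional labeling* gives each $u\in U$ a probability distribution $\ell_u$ on $\Sigma$. We then set
$$\mu_\omega(\kappa)=\frac1k\sum_{u\text{ variable of }\omega}\ell_u(A(\omega,u,\kappa)),$$
and we call $\omega$ *balanced* if $\mu_\omega(\kappa)\ge(1-\eta/2)/q$ for every color $\kappa$.

**Lemma 4** *For every fractional labeling of a no-instance, at most a fraction $\gamma/2$ of the tests are not balanced.*

**Proof.** Let $\nu_v$ be the distribution of $\pi_{uv}(\sigma)$, where $u$ is a uniform neighbor of $v$ and $\sigma$ is drawn from $\ell_u$. Label each $u$ at random according to $\ell_u$, and label each $v$ with a most likely value of $\nu_v$. The expected fraction of satisfied edges is $\mathbb E_v\max\nu_v$, so this quantity is at most $\gamma'$. For uniform $h$,
$$\mathbb E_h\sum_\kappa\big(\mu_{(v,h)}(\kappa)-1/q\big)^2=(1-1/q)\sum_{\sigma'\in\Sigma'}\nu_v(\sigma')^2\le\max\nu_v.$$
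The sum over $\kappa$ exceeds $\eta^2/(4q^2)$ when the test is not balanced. The fraction of such tests is thus at most $4q^2\gamma'/\eta^2=\gamma/2$. □

We now construct a network $N_B$ with source $s'$ and destination $t'$. Let
$$\xi=\min\Big(\frac{\eta}{4q},\frac{\gamma}{4k}\Big),\qquad H=\lceil3R/\xi^2\rceil,\qquad I=[H]\times\Omega.$$
The first coordinate of an element of $I$ is its *round*. Take $T$ and $g_1,\dots,g_w$ from Lemma 3, and let $\delta=\eta/(3kw)$. Partition $U$ greedily into *classes* $1,\dots,\chi$, with $\chi\le kk'$, so that the variables of any test lie in distinct classes. The network has two kinds of components.

*Selectors.* There is a selector for each $(j,u)\in[w]\times U$. Its *visitors* are the elements $y\in T$ such that $u$ is a variable of the test of $g_j(y)$. We order them by the round of $g_j(y)$, breaking ties arbitrarily.

The selector consists of two nodes joined by $R$ internally disjoint paths, called *wires*, one for each label. An *entry arc* leads from $s'$ to the first node, and an *exit arc* leads from the second node to $t'$. Wire $\sigma$ alternates between arcs called *links* and arcs called *sensors*, and it begins and ends with a link. It has one sensor $(j,u,\sigma,y)$ for each visitor $y$, in order.

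*Tubes.* There is a tube for each $y\in T$, with nodes $y^0=s',y^1,\dots,y^{w-1},y^w=t'$. Let $j\in[w]$ and let $\omega$ be the test of $g_j(y)$. For each color $\kappa$, a path called a *strand* of index $j$ leads from $y^{j-1}$ to $y^j$. It passes through the sensors $(j,u,\sigma,y)$ with $u$ a variable of $\omega$ and $\sigma\in A(\omega,u,\kappa)$, sorted first by the class of $u$ and then by $\sigma$. These sensors are joined to each other, and to $y^{j-1}$ and $y^j$, by new arcs called *connectors*. A strand without sensors is a single connector.

| Arc | Capacity | Delay at load $z$ |
|---|---|---|
| entry or exit arc | $\delta$ | $0$ |
| link | $\delta$ | $1$ |
| connector | $1$ | $0$ |
| sensor | $2$ | $(z-1)^+/(\delta kw)$ |

Each sensor lies on exactly one wire and one strand. The network is acyclic: order the selectors by $j$ and then by class, and order the sensors of a selector by visitor and then by label.

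The arcs leaving $s'$ have total capacity $W=q|T|+\delta w|U|$. Since $|U|\le k|T|$, we have $W\le2q|T|$. In the statement of the next lemma, and after its proof, we change the unit of flow so that $W$ becomes $1$.

**Lemma 5** *There is a constant $c_0>0$ such that $N_B$ has the following properties.*

*(a) For a yes-instance, there is a flow of value $1$, with maximum delay $O(B)$ and average delay at most $\theta$, in which at most $\theta$ units have positive delay.*

*(b) For a no-instance, in every flow of value at least $1-c_0/(B\ln^2B)$, the paths of delay less than $(1-\eta)^2/q$ carry $O(1/B)$ units in total.*

**Proof.** We work in the original units.

(a) Take a labeling that satisfies all edges. Send one unit along each strand, and $\delta$ units along the wire of the label of $u$ in each selector $(j,u)$. The sensors of the chosen wires have delay $1/(kw)$, and all other sensors have delay zero.

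In each test, the $k$ chosen labels have the same color. So, for each tube and each index, one strand has delay $1/w$ and the others have delay zero. By concatenating the slow strands, each tube carries one unit with delay $1$ and $q-1$ units with delay $0$.

A selector with $K$ visitors carries its flow with delay at most $2K+1$. Each variable occurs in $O(1)$ elements of $I$, so $K=O(B)$ by Lemma 3(a). The numbers $K$ sum to $kw|T|$. Hence the flow of the selectors and their total delay (flow times delay) are both at most
$$\delta(2kw|T|+w|U|)\le\eta|T|.$$
The delayed flow and the total delay in $N_B$ are therefore both at most $(1+\eta)|T|\le\theta W$.

(b) Let the flow have value $W-\Delta$. We have $W=O(B|U|)$ and $1/\delta=O(\ln^2B)$. So, if $c_0$ is small enough, $\Delta\le\xi^2\delta|U|/\chi$. The *slack* of an arc is its capacity minus its load.

*Step 1: most selectors are entered by almost saturated arcs.* Let $X(j,u)$ be the total slack of the arcs that enter the selector $(j,u)$ from outside, including its entry arc. Fix $j$ and a class $i$. Let $Z$ consist of the tube nodes $y^{j'}$ with $j'<j$, and of the nodes of the selectors $(j',u)$ such that $j'<j$, or $j'=j$ and $u$ has class less than $i$.

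No arc enters $Z$. The arcs leaving $Z$ are one connector from each strand of index $j$, and the entry or exit arc of each selector. Their total capacity is $W$, so their total slack is $\Delta$. They include all arcs entering a selector $(j,u)$ with $u$ in class $i$. Therefore $\sum_uX(j,u)\le\chi\Delta$. For each $j$, all but at most $\xi|U|$ variables thus satisfy $X(j,u)\le\xi\delta$.

*Step 2: these selectors define fractional labelings in most rounds.* Consider a selector with $X(j,u)\le\xi\delta$. For a sensor $e$, let $\mathrm{in}(e)$ and $\mathrm{out}(e)$ be the slacks of the connectors just before and just after $e$. Flow conservation gives
$$\text{load of the link after }e\;-\;\text{load of the link before }e\;=\;\mathrm{out}(e)-\mathrm{in}(e).\tag{1}$$

Sum (1) over all sensors of the wires $1,\dots,\sigma$. The left side is at most $\delta$, the capacity of the exit arc. On the right side, a connector that joins two of these sensors cancels. Since strands visit the wires in increasing order, the remaining negative terms come from connectors entering the selector, and they total at most $\delta$. Every connector from wire $\sigma$ to another wire of the selector remains as a positive term, so these connectors have total slack at most $2\delta$. Summing over $\sigma$ and adding the connectors that enter the selector, we get
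$$\sum_{e\text{ sensor of }(j,u)}\mathrm{in}(e)\le2R\delta+\delta\le3R\delta.$$

Call a round $\rho$ *steady* for $(j,u)$ if $X(j,u)\le\xi\delta$ and the values $\mathrm{in}(e)$ of the sensors of round $\rho$ sum to at most $\xi\delta$. For the selector under consideration, at most $3R/\xi\le\xi H$ rounds are not steady. With Step 1, for each $j$, at most a fraction $2\xi$ of the pairs $(\rho,u)$ are not steady.

Let $\rho$ be steady. Let $z_\sigma$ be the load of the first link of wire $\sigma$ that comes after all sensors of earlier rounds. Summing (1) over those sensors, on all wires, gives
$$\sum_\sigma z_\sigma\ge\delta-X(j,u)\ge(1-\xi)\delta.$$
Let $\ell_u^{j,\rho}$ be the probability distribution proportional to $(z_\sigma)$.

For a sensor $e$, the quantity $f_e-1$ equals the load of the link before $e$ minus $\mathrm{in}(e)$. If $e$ lies on wire $\sigma$ in round $\rho$, then by (1) this is at least $z_\sigma$ minus the sum of the values $\mathrm{in}$ over the sensors of that wire in that round. Hence, for every visitor $y$ of round $\rho$ and every $A\subseteq\Sigma$,
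$$\sum_{\sigma\in A}\big(f_{(j,u,\sigma,y)}-1\big)\ge\sum_{\sigma\in A}z_\sigma-\xi\delta\ge\delta\big(\ell_u^{j,\rho}(A)-2\xi\big).\tag{2}$$

*Step 3: almost all tubes are slow.* Extend each $\ell^{j,\rho}$ arbitrarily to a fractional labeling. Let $S_j$ be the set of pairs $(\rho,\omega)\in I$ such that $\omega$ is not balanced for $\ell^{j,\rho}$, or $\rho$ is not steady for $(j,u)$ for some variable $u$ of $\omega$. A uniform variable of a uniform test is uniform in $U$. So Lemma 4 and Step 2 give
$$|S_j|\le(\gamma/2+2k\xi)|I|\le\gamma|I|.$$
If $g_j(y)=(\rho,\omega)\notin S_j$, then by (2) the strand of index $j$ and color $\kappa$ in tube $y$ has delay at least
$$\frac{\mu_\omega(\kappa)-2\xi}{w}\ge\frac{1-\eta}{qw}.$$

A path that uses a link has delay at least $1$. A path that uses no link follows $w$ strands of a single tube. By Lemma 3(b), its delay is at least $(1-\eta)^2/q$, except in $O(|I|)$ tubes. Each tube carries at most $q$ units on such paths, and $q|I|\le W/B$. □

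**Proof of Theorem 3.** Let $L=\ln(1/\varepsilon)$. All asymptotics are for $\varepsilon\to0$. Take the ladder of Section 1.2, with $J$ the largest integer such that $\varphi=(1-\theta)^J\ge\varepsilon L^4$. Let $B_i$ be the largest power of two that is at most $W_i/(\varepsilon L^3)$. Then $L/2\le B_i\le1/\varepsilon$.

Let $\Lambda=\lceil1/\varepsilon\rceil$. Replace each of the two stages of index $i$ by $\Lambda$ copies of $N_{B_i}$ in series, with flows multiplied by $W_i$ and delays divided by $\Lambda$. Set $F=2-\varphi$ and $\lambda=1+\eta$. For fixed $\varepsilon$, the construction takes polynomial time.

*Yes-instance.* Represent the flow of Lemma 5(a) by the interval $[0,1)$, listing its paths by nonincreasing delay. Let $\psi(z)$ be the delay of the path at position $z$. The function $\psi$ is nonincreasing, vanishes on $[\theta,1)$ and has integral at most $\theta$.

In a stage, route the particle $z\in[\theta,1)$ on the path at position $z$ in every copy. Its delay is zero. Route the particle $z\in[0,\theta)$ on the path at position $(z+l\theta/\Lambda)\bmod\theta$ in the $l$-th copy. Each copy then carries the flow of Lemma 5(a). The positions used by this particle are equally spaced in $[0,\theta)$, so by monotonicity its delay is at most
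$$\frac{\psi(0)}{\Lambda}+\frac1\theta\int_0^\theta\psi\le O(L^{-3})+1\le\lambda.$$

Thus each stage can carry its full capacity, a fraction $1-\theta$ with delay zero and the rest with delay at most $\lambda$. As in Section 1.2, let the latter part be the flow of the adjacent side arc. Each particle is delayed in at most one stage, so $(F,\lambda)$ is achievable.

*No-instance.* Let $|x|\ge(1-\varepsilon)F$. By (L), each copy of $N_{B_i}$ carries at least $W_i-2\varepsilon$ units, and
$$\frac{2\varepsilon}{W_i}\le\frac{2}{B_iL^3}\le\frac{c_0}{B_i\ln^2B_i}.$$
By Lemma 5(b), only $O(W_i/B_i)=O(\varepsilon L^3)$ units cross this copy with delay less than $(1-\eta)^2/(q\Lambda)$.

The middle arc carries at least $\varepsilon L^4-2\varepsilon$ units, and they cross all $2J\Lambda$ copies. Their average delay is therefore at least $(1-O(1/L))\,2J(1-\eta)^2/q$. Finally,
$$J=(1-o(1))\frac{L}{-\ln(1-\theta)}\ge(1-o(1))\frac{(1-\eta)L}{\theta},$$
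and $q\theta=1+\eta=\lambda$. We obtain
$$D(x)\ge(2-o(1))\,\frac{(1-\eta)^3}{(1+\eta)^2}\,L\,\lambda.$$
Since $\eta$ was arbitrary, the theorem follows. □

We now remove the capacities and make the delays polynomial.

**Theorem 4** *For every $\eta>0$ and every sufficiently large fixed integer $p$, the Minimum Delay problem is NP-hard to approximate within $(2-\eta)\ln p$. This holds on acyclic networks without capacities whose delays are nonnegative nondecreasing convex polynomials of degree at most $p$ and elasticity at most $p$.*

**Proof.** Take the network above with $\varepsilon=(\ln^2p)/p$, so that $L=(1-o(1))\ln p$. We modify it in two steps, and check that the flow built for a yes-instance keeps maximum delay $\lambda+o(1)$.

First we smooth the sensors with the Landau kernel. Let $r=\lfloor p^{1/3}\rfloor$, and let $\phi(y)$ be the multiple of $(y(2-y))^{2r}$ that has integral $1$ on $[0,2]$. In each sensor, replace $(z-1)^+$ by
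$$\Phi(z)=\int_0^z(z-y)\,\phi(y)\,dy.$$
Since $\Phi''=\phi\ge0$, this polynomial is nonnegative, nondecreasing and convex on $[0,\infty)$. Its degree is $4r+2$, so its elasticity is at most $(4r+2)^2\le p$.

For $z\in[0,2]$ we have $\Phi(z)=\mathbb E(z-Y)^+$, where $Y$ has density $\phi$ on $[0,2]$. This variable has mean $1$ and variance $1/(4r+3)$. Hence
$$(z-1)^+\le\Phi(z)\le(z-1)^++r^{-1/2}\qquad(0\le z\le2).$$
As $\delta kw=\eta/3$, the delay of a sensor of $N_{B_i}$ grows by $O(p^{-1/6})$. A path along a tube has $O(L^2)$ sensors. A wire has fewer sensors than links, so its delay grows by a factor $1+o(1)$. Since there are $O(L)$ stages, the maximum delay of our flow grows by $o(1)$.

Second, we remove each capacity $c_e$ and add $p^{-3}(z/c_e)^p$ to $\tau_e(z)$. Degrees and elasticities remain at most $p$. Each path of our flow has $O(J\Lambda/\varepsilon)=O(p^2)$ arcs, so its delay grows by $O(1/p)$.

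For a no-instance, let $x$ be a flow of value $F$ in the new network, and suppose that $D(x)\le p$. Every arc then has $(f_e/c_e)^p\le p^4$, which gives $(1-\varepsilon)f_e\le c_e$. So $(1-\varepsilon)x$ is a flow in the original network, and its delays there are at most those of $x$ in the new one. Thus every flow of value $F$ has maximum delay greater than $p$ or satisfies the lower bound of Theorem 3. Starting from a smaller $\eta$ gives the statement. □

## 5 Hardness result for proportional delays

Theorem 1 gives up some flow, and Theorem 2 excludes capacities and steep delays. We show that without such a concession no good ratio is possible, even for the proportional delays $\tau_e(z)=\alpha_ez$ of [4]. We reduce from the two disjoint paths problem, which Roughgarden [19] used for network design with selfish users.

**Theorem 5** *For every $\eta>0$, the Minimum Delay problem on directed networks with $n$ nodes is NP-hard to approximate within $n^{1-\eta}$. This holds for proportional delays with capacities, and for convex piecewise linear delays without capacities.*

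**Proof.** Take an instance of Fact 3 with $m$ arcs and no isolated node. Let $N\ge6$ and $\rho=1/N$. Create nodes $u_0=s,u_1,\dots,u_N=t$ and $N$ copies of the instance. Attach copy $j$ by the four arcs
$$(u_{j-1},a_1),\quad(u_{j-1},a_2),\quad(b_1,t),\quad(b_2,u_j).$$
On copy $j$ and on these arcs, we measure flow in units of $\rho^{j-1}$, and the delay of each arc equals its load. In these units, $(u_{j-1},a_2)$ and $(b_2,u_j)$ have capacity $\rho$, and $(b_1,t)$ has capacity $1-\rho$. The other capacities are infinite. Let $F=1$.

If the two disjoint paths exist, send $1-\rho$ units on the first and $\rho$ units on the second in every copy. The maximum delay is at most $N(m+2)\rho+(m+2)=2(m+2)$.

Suppose that they do not exist, and consider any flow of value greater than $1-\rho^N$. Because of the capacities of the arcs $(b_1,t)$, at least $1-\rho$ units enter each copy. For the same reason, some used path $P$ leaves every copy through $b_2$.

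In each copy, at least $1-3\rho\ge1/2$ units enter at $a_1$ and leave at $b_1$. The arcs of the copy with load less than $1/(2m)$ carry less than $1/2$ in total. So there is a path from $a_1$ to $b_1$ whose arcs all have load at least $1/(2m)$. Either $P$ uses $(u_{j-1},a_1)$, which has load at least $1/2$, or it goes from $a_2$ to $b_2$ and shares an arc with this path. The delay of $P$ is therefore at least $N/(2m)$.

The gap is $N/(4m(m+2))$, and $n=O(mN)$. Taking for $N$ a sufficiently large fixed power of $m$ proves the first statement.

For the second, replace each finite capacity $c$ by the additional delay $N^{N+3}(z-c)^+$, in the units of its copy. The flow built from the disjoint paths is unaffected. A flow of value $1$ and maximum delay at most $N$ exceeds the former capacities by a factor of at most $1+\rho^{N+1}$. Dividing it by this factor gives a flow to which the previous argument applies. All numbers have polynomially many bits. □

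## 6 Future works

Our results leave the following questions open.

- What is the best ratio for the Minimum Delay problem for polynomials of degree $p$ with nonnegative coefficients? Theorem 2 applies to them, but Theorem 4 does not, because $\Phi$ has negative coefficients.
- What is the best ratio for small degrees, and in particular for affine delays?
- What is the optimal trade-off between lost flow and delay for several sources, or for the prescribed paths of [4]? The rounding of Lemma 2 does not preserve source destination pairs.
- Do Theorems 3, 4 and 5 hold for undirected networks?
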